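\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NR}{\mathcal{NR}}
\newcommand{\hNR}{\widehat{\mathcal{NR}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Elementary Set Inference for Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Nekipelov, Syrgkanis and Tardos on estimating the values and regrets that rationalize a bidder's play in sponsored search auctions. Their argument passes through support functions and nonparametric regression, and gives Hausdorff error $O((N^{-1}\log N)^{\gamma/(2\gamma+1)})$ from $N$ auctions under smoothness of order $\gamma$. Ours uses Hoeffding's inequality and one convex combination. It needs no smoothness and gives $O((N^{-1}\log N)^{1/2})$, which implies their rate for every $\gamma$. We also derive their support function formulas directly. One degenerate case is excluded, that of a set with empty interior, and we show that the original statement is false there.
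\end{abstract}

\noindent\textbf{Keywords:} no-regret learning, sponsored search, partial identification, Hausdorff distance.

\section{Introduction}

An advertiser who is still learning how to bid need not be at an equilibrium, but her bids still carry information about her value. Each candidate value determines how much she lost relative to the best fixed bid, and values that imply a large loss are implausible. Nekipelov, Syrgkanis and Tardos~\cite{NST} built a method of inference on this observation. Its central object is the \emph{rationalizable set} $\NR$ of value and regret pairs consistent with the observed play.

Their main result describes this set for the generalized second price auction and bounds the error of estimating it. The set is convex, and its support function is given by the curve $f$ that expresses extra payment in terms of extra clicks. Let $\NR_B$ be the bounded part of $\NR$ on which the value is non-negative and the regret is at most $\bar\epsilon$. Their theorem states that, under Assumptions~\ref{a1}--\ref{a3} below, if $f^{(k)}$ is H\"older continuous with exponent $\beta$, then the estimate from $N$ sampled auctions satisfies
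\begin{equation}\label{eq:nst}
d_H(\hNR_B,\NR_B)=O\bigl((N^{-1}\log N)^{\gamma/(2\gamma+1)}\bigr),\qquad \gamma=k+\beta .
\end{equation}
Their proof computes the support function of $\NR$, then that of $\NR_B$ in five cases. It next compares the true and estimated support functions, and finally invokes Stone's theorem on optimal nonparametric rates~\cite{Stone} to estimate $f$.

\paragraph{Our contribution}
We show that none of these four steps is needed. Two observations replace them.
\begin{enumerate}
\item Clicks and payments are monotone in the bid \emph{in each individual auction}. So $O(N)$ applications of Hoeffding's inequality control their sample averages at all bids at once.
\item Take a point of the true set or of the estimated set, and move it slightly toward a fixed strictly feasible point. By convexity it lands in \emph{both} sets.
\end{enumerate}
This gives the rate $(N^{-1}\log N)^{1/2}$, with explicit constants, for the estimator that replaces expectations by sample averages. The proof is in Section~\ref{sec:inference}, and Hoeffding's inequality is the only result it imports. It makes no use of smoothness, continuity, or increasing incremental cost per click. Although the proof does not need the two support function formulas, we derive them in Section~\ref{sec:support}, so that the characterization in~\cite{NST} is covered as well as the rate.

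The statement in~\cite{NST} needs one correction: $\bar\epsilon$ must not be exactly the smallest rationalizable regret. In the configuration analyzed there, this is automatic for any advertiser who wins more clicks than a bid of zero would. Section~\ref{sec:example} shows that without the correction \eqref{eq:nst} fails even for a quadratic $f$.

\paragraph{Further Related Work}
Both of our tools are classical. The first observation is the bracketing proof of the Glivenko--Cantelli theorem (see~\cite[Chapter~19]{vdV}). The second is the device behind Robinson's error bound for convex inequalities under Slater's condition~\cite{Robinson}. The support function formula is an instance of Fenchel conjugacy~\cite{Rockafellar}, and our lower bound uses Le Cam's two-point method (see~\cite[Chapter~2]{Tsybakov}). What we add is that these tools suffice for the theorem and improve it, together with the counterexample.

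Passing from uniform convergence of constraints to Hausdorff convergence of sets is a standard theme in partial identification; see Chernozhukov, Hong and Tamer~\cite{CHT}. Closest to our setting, Kaido and Santos~\cite{KS} obtain root-$N$ asymptotics for plug-in estimates of sets defined by convex moment inequalities. Balcan, Sandholm and Vitercik~\cite{BSV} use pseudo-dimension to estimate gains from deviation uniformly in several auctions, including the generalized second price auction. Barbara et al.~\cite{BPBC} find optimal Hausdorff rates for feasible payoff sets in bimatrix games, and they too repair violated constraints by a contraction. The reduction to $f$ is reused by Jalaly, Nekipelov and Tardos~\cite{JNT}, and the rationalizable set is surveyed by Hartline~\cite{Hartline}. We know of no earlier alternative proof of~\eqref{eq:nst}.

\section{No-Regret Play and Set Inference}

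Fix one player, who submits bids $b^1,\dots,b^T$ from an interval $B=[0,\bar b]$. We choose the unit of money so that $B=[0,1]$. The observed bids of all players are treated as fixed. Let $U^t(b;v)$ be the player's utility in period $t$ if she has value $v$ and bids $b$ against her opponents' period-$t$ bids. Her regret at value $v$ is
\[
R(v)=\sup_{b\in B}\frac1T\sum_{t=1}^T\bigl(U^t(b;v)-U^t(b^t;v)\bigr).
\]

\begin{definition}[Rationalizable Set~\cite{NST}]
The rationalizable set is $\NR=\{(v,\epsilon)\in\R^2: R(v)\le\epsilon\}$. Given a regret bound $\bar\epsilon$, its restriction is
\[
\NR_B=\{(v,\epsilon): v\ge0,\ R(v)\le\epsilon\le\bar\epsilon\}.
\]
\end{definition}

Estimation error is measured by the Hausdorff distance $d_H$. For compact sets, this is the least $d$ such that every point of either set is within Euclidean distance $d$ of the other set.

\section{The Sponsored Search Model}

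The model is that of~\cite{NST}. An auction has $m$ positions with click factors $\alpha_1\ge\dots\ge\alpha_m$. Advertisers are ranked by bid times score and fill the positions in that order, subject to reserves. An ad's click probability is the factor of its position times a factor of its own. The price per click is the lowest bid that would have retained the position. The observable parameter $\theta$ collects the scores, click factors and reserves.

Let $p^t(b,\theta)$ and $c^t(b,\theta)$ be our player's click probability and expected payment in one auction, when she bids $b$ against the period-$t$ bids. A higher bid obtains a weakly better position, and the lowest bid that retains a better position is weakly higher. The price never exceeds the bid. Hence, for every $\theta$,
\begin{equation}\label{eq:mono}
p^t(\cdot,\theta)\ \text{and}\ c^t(\cdot,\theta)\ \text{are nondecreasing functions from $B$ to $[0,1]$.}
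\end{equation}

\paragraph{Batches and Samples}
Period $t$ is a batch of auctions in which $\theta$ has distribution $D^t$, and
\[
U^t(b;v)=\E_{\theta\sim D^t}\bigl[v\,p^t(b,\theta)-c^t(b,\theta)\bigr].
\]
The analyst draws $n$ auctions from each $D^t$, all independently, for a total of $N=nT$. If the $j$th draw $\theta_j$ comes from period $t$, put
\[
X_j(b)=p^t(b,\theta_j)-p^t(b^t,\theta_j),\qquad
Y_j(b)=c^t(b,\theta_j)-c^t(b^t,\theta_j).
\]
By \eqref{eq:mono}, these are nondecreasing functions from $B$ to $[-1,1]$.\footnote{The ordering of the $\alpha$'s is the usual convention, and it is not essential. Without it, $X_j$ and $Y_j$ are step functions with at most $m$ jumps of size at most $1$, so each is a difference of two nondecreasing functions bounded by $m+1$. Lemma~\ref{lem:sample} applies to the rescaled parts, Assumption~\ref{a1} supplies the monotonicity of $\Delta P$, and only the constants change.} The estimated and true effects of switching to the fixed bid $b$ are
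\[
\Delta\widehat P=\frac1N\sum_{j}X_j,\qquad \Delta\widehat C=\frac1N\sum_{j}Y_j,\qquad
\Delta P=\E\,\Delta\widehat P,\qquad \Delta C=\E\,\Delta\widehat C .
\]

\section{Properties of the Rationalizable Set}

In this model the regret and its sample version are
\begin{equation}\label{eq:R}
R(v)=\sup_{b\in B}\bigl(v\,\Delta P(b)-\Delta C(b)\bigr),\qquad
\widehat R(v)=\sup_{b\in B}\bigl(v\,\Delta\widehat P(b)-\Delta\widehat C(b)\bigr).
\end{equation}
Each is a supremum of affine functions with coefficients in $[-1,1]$, so each is finite, convex and $1$-Lipschitz. It follows that $\NR$ is closed and convex, and that its boundary is the graph of $R$.

\subsection{Assumptions}

We record the parts of the three assumptions of~\cite{NST} that we use. The first two are needed only for the support function.

\begin{assumption}\label{a1}
$\Delta P$ and $\Delta C$ are continuous and nondecreasing on $B$.
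\end{assumption}

\begin{assumption}\label{a2}
The incremental cost per click
\[
\mathrm{ICC}(b_2,b_1)=\frac{\Delta C(b_2)-\Delta C(b_1)}{\Delta P(b_2)-\Delta P(b_1)}
\]
is defined for $b_1\ne b_2$, and $\mathrm{ICC}(b_2,b_1)<\mathrm{ICC}(b_4,b_3)$ whenever $b_1<b_2<b_3<b_4$.
\end{assumption}

\begin{assumption}\label{a3}
The player's value is non-negative and her regret is at most $\bar\epsilon$, so $\NR_B$ is nonempty. As in~\cite{NST}, $\NR_B$ is taken to be bounded.
\end{assumption}

\paragraph{Remark}
Boundedness forces
\[
a:=\Delta P(1)>0 .
\]
Otherwise no slope in the definition of $R$ is positive, $R$ is nonincreasing, and $\NR_B$ contains a horizontal ray. Nonemptiness means that $\bar\epsilon\ge\min_{v\ge0}R(v)$. For the rate we exclude equality, that is, we require
\begin{equation}\label{eq:slack}
s:=\bar\epsilon-R(v_0)>0\quad\text{for some }v_0\ge0 .
\end{equation}
This says exactly that $\NR_B$ has an interior point. By Proposition~\ref{prop:example}, it cannot be dropped.

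\subsection{The Support Function}\label{sec:support}

Write $h(S,u)=\sup_{x\in S}\langle x,u\rangle$. Under Assumptions~\ref{a1} and~\ref{a2}, $\Delta P$ is continuous and strictly increasing, so $f=\Delta C\circ\Delta P^{-1}$ is continuous on $I=[\Delta P(0),\Delta P(1)]$. Letting $b_3\downarrow b_2$ in Assumption~\ref{a2} shows that consecutive chords of $f$ have nondecreasing slopes. Thus $f$ is convex.

\begin{theorem}\label{thm:support}
Under Assumptions~\ref{a1} and~\ref{a2}, for $u\neq0$,
\[
h(\NR,u)=\begin{cases}
|u_2|\,f(u_1/|u_2|)&\text{if $u_2<0$ and $u_1/|u_2|\in I$},\\
+\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
$\NR$ contains an upward ray over every real $v$, which settles the case $u_2\ge0$. Otherwise we scale to $u=(z,-1)$, where the support function equals
\[
\phi(z)=\sup_v\bigl(zv-R(v)\bigr)=\sup_v\,\min_{y\in I}\bigl(f(y)+v(z-y)\bigr).
\]
If $z\notin I$, sending $v$ to $+\infty$ or $-\infty$ gives $\phi(z)=+\infty$. If $z\in I$, taking $y=z$ gives $\phi(z)\le f(z)$. For $z$ interior to $I$, equality is attained when $v$ is the slope of a supporting line of $f$ at $z$. For an endpoint $z_0$, an interior $z$ and $0<\lambda<1$, convexity of $\phi$ gives $f((1-\lambda)z_0+\lambda z)\le(1-\lambda)\phi(z_0)+\lambda f(z)$. Letting $\lambda\downarrow0$ gives $f(z_0)\le\phi(z_0)$.
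\end{proof}

Let $[v_-,v_+]=\{v\ge0:R(v)\le\bar\epsilon\}$. Let $b_\pm$ attain the supremum defining $R(v_\pm)$, and put $z_\pm=\Delta P(b_\pm)$.

\begin{theorem}
Under Assumptions~\ref{a1}--\ref{a3}, writing $z=u_1/|u_2|$ when $u_2<0$,
\[
h(\NR_B,u)=\begin{cases}
\max\{u_1v_-,u_1v_+\}+u_2\bar\epsilon&\text{if }u_2\ge0,\\
u_1v_-+u_2R(v_-)&\text{if }u_2<0,\ z\le z_-,\\
h(\NR,u)&\text{if }u_2<0,\ z_-\le z\le z_+,\\
u_1v_++u_2\bar\epsilon&\text{if }u_2<0,\ z\ge z_+.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $u_2\ge0$ the maximum is on the top edge $[v_-,v_+]\times\{\bar\epsilon\}$. For $u_2<0$ we maximize $\psi(v)=zv-R(v)$ over $[v_-,v_+]$. Using the bid $b_\pm$ in \eqref{eq:R} gives
\[
\psi(v)\le\psi(v_\pm)+(z-z_\pm)(v-v_\pm)\qquad\text{for all }v\in\R .
\]
If $z\le z_-$, the maximum is therefore at $v_-$. If $z\ge z_+$, it is at $v_+$, where $R(v_+)=\bar\epsilon$ by continuity. If $z_-\le z\le z_+$, no $v$ outside the interval beats the nearer endpoint, so the maximum is the unrestricted one.
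\end{proof}

\paragraph{Remark}
The formula in~\cite{NST}, on which the rate proof there is based, is the case $v_-=0$. In that case \eqref{eq:slack} holds as soon as $\Delta P(0)<0$. Indeed, $0$ is then interior to $I$, and $f$ is strictly increasing because Assumption~\ref{a2} forbids flat pieces. A supporting slope $v_0$ of $f$ at $0$ is thus non-negative, and $R(v_0)=-f(0)<-f(\Delta P(0))=R(0)\le\bar\epsilon$.

\section{Inference for the Rationalizable Set}\label{sec:inference}

The estimator is
\[
\hNR_B=\{(v,\epsilon):v\ge0,\ \widehat R(v)\le\epsilon\le\bar\epsilon\}.
\]
We first bound the sampling error
\[
\eta=\sup_{b\in B}\max\bigl\{|\Delta\widehat P(b)-\Delta P(b)|,\ |\Delta\widehat C(b)-\Delta C(b)|\bigr\},
\]
and then show that the Hausdorff distance is $O(\eta)$. We use Hoeffding's inequality~\cite{Hoeffding}: an average of $N$ independent variables with values in $[-1,1]$, not necessarily identically distributed, exceeds its mean by more than $r>0$ with probability at most $e^{-Nr^2/2}$.

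\begin{lemma}\label{lem:sample}
Let $N\ge2$, and let $g_1,\dots,g_N:B\to[-1,1]$ be independent random nondecreasing functions. Let $\widehat F$ be their average and $F=\E\widehat F$. With probability at least $1-6N^{-2}$,
\[
\sup_{b\in B}|\widehat F(b)-F(b)|\le4\sqrt{N^{-1}\log N}.
\]
\end{lemma}

\begin{proof}
Group the bids into at most $2N+1$ cells according to the value of $\lfloor NF(b)\rfloor$, and fix a cell $A$. Take a nondecreasing sequence in $A$ that eventually reaches or passes each point of $A$. Along it, every nondecreasing function converges to its supremum over $A$. Hence $\frac1N\sum_j\sup_Ag_j$ has mean $\sup_AF$, by bounded convergence. Apply Hoeffding's inequality with $r=\sqrt{6N^{-1}\log N}$. Except with probability $N^{-3}$, all $b\in A$ satisfy
\[
\widehat F(b)\le\frac1N\sum_j\sup_Ag_j\le\sup_AF+r\le F(b)+\frac1N+r .
\]
Infima give the matching lower bound. Finally, take a union bound over these at most $2(2N+1)\le6N$ events, and note that $1/N+r\le4\sqrt{N^{-1}\log N}$.
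\end{proof}

Recall that $a=\Delta P(1)>0$ and $s=\bar\epsilon-R(v_0)$. Put $V=2(1+\bar\epsilon)/a$.

\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{a3} and \eqref{eq:slack}, if $\eta\le\min\{a/2,\ s/(1+V)\}$, then
\[
d_H(\hNR_B,\NR_B)\le\frac{2V(1+V)}{s}\,\eta .
\]
\end{lemma}

\begin{proof}
Let $Q$ be either $R$ or $\widehat R$. Taking $b=1$ in \eqref{eq:R} gives $Q(v)\ge av/2-1$ for $v\ge0$. So both sets lie in the box $[0,V]\times[-1,\bar\epsilon]$, which has height $aV/2\le V$ and hence diameter at most $2V$. On $[0,V]$, \eqref{eq:R} gives $|\widehat R-R|\le\delta:=(1+V)\eta$. Put $\lambda=\delta/s\le1$.

Let $(v,\epsilon)$ be a point of either set, and move it toward $(v_0,\bar\epsilon)\in\NR_B$:
\[
(v',\epsilon')=(1-\lambda)(v,\epsilon)+\lambda(v_0,\bar\epsilon).
\]
Then $v'\ge0$ and $\epsilon'\le\bar\epsilon$. For both choices of $Q$, convexity gives
\[
Q(v')\le(1-\lambda)(\epsilon+\delta)+\lambda(\bar\epsilon-s+\delta)=\epsilon'+\delta-\lambda s=\epsilon' .
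\]
So $(v',\epsilon')$ belongs to both sets, and it is within distance $2V\lambda$ of $(v,\epsilon)$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{a3} and \eqref{eq:slack} hold, and let $K=8V(1+V)/s$. Let $N\ge2$ be large enough that $4\sqrt{N^{-1}\log N}\le\min\{a/2,\ s/(1+V)\}$. Then, with probability at least $1-12N^{-2}$,
\[
d_H(\hNR_B,\NR_B)\le K\,(N^{-1}\log N)^{1/2}\le K\,(N^{-1}\log N)^{\gamma/(2\gamma+1)}
\qquad\text{for every }\gamma\ge0 .
\]
\end{theorem}

\paragraph{Remark}
The mode of convergence in \eqref{eq:nst} is not specified in~\cite{NST}. Our failure probabilities are summable, so the rate holds both in probability and almost surely. The constants depend only on $a$, $s$ and $\bar\epsilon$, and not on how $N$ splits into $n$ and $T$. Since continuity is not used, $D^t$ may be the empirical distribution of a finite auction log.

\begin{proof}
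Apply Lemma~\ref{lem:sample} to the $X_j$ and to the $Y_j$. With probability at least $1-12N^{-2}$ we get $\eta\le4\sqrt{N^{-1}\log N}$, and Lemma~\ref{lem:geometry} gives the first inequality. The second holds because $N^{-1}\log N<1$ and $\gamma/(2\gamma+1)<1/2$.
\end{proof}

\section{Analysis of the Degenerate Case}\label{sec:example}

The proof is complete. This section shows that the one value of $\bar\epsilon$ excluded by \eqref{eq:slack} has to be excluded.

\paragraph{The Example}
There is one position, all click factors equal $1$, and there are no reserves. Our player has score $1$. Her only opponent bids $1$ and has a random score $\tau\in[0,1]$, so she faces a second price auction with price $\tau$. There are two periods, and she bids $b^1=0$ and $b^2=1$. For a parameter $\rho\in[0,1)$, the density of $\tau$ is $1+\rho(2\tau-1)$ in the first period and $1-\rho(2\tau-1)$ in the second. Integration gives
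\[
\Delta P(b)=b-\frac12,\qquad
\Delta C(b)=\frac{b^2}2-\frac14+\frac\rho{12},\qquad
R(v)=\frac12\Bigl(v-\frac12\Bigr)^2+\frac18-\frac\rho{12}\quad(0\le v\le1).
\]
Let her value be $1/2$ and take $\bar\epsilon=1/8$. The click and payment curves of each period are continuous and strictly increasing, $\mathrm{ICC}(b_2,b_1)=(b_1+b_2)/2$, and $f$ is quadratic. So all hypotheses of~\cite{NST} hold, for every $\gamma$.

Write $S_\rho$ for the set $\NR_B$. Then $S_0$ is the single point $(1/2,1/8)$, while $S_\rho$ contains $(1/2+\sqrt{\rho/6},\,1/8)$. Thus a shift of $f$ by $\rho/12$ moves the set by at least $\sqrt{\rho/6}$. In particular, the inequality $d_H\le\sup|\widehat f-f|$ used in~\cite[Section~5]{NST} does not hold in general.

\begin{proposition}\label{prop:example}
In this example:
\begin{itemize}
\item[(i)] For $\rho=0$, $\liminf_{N\to\infty}\Pr[d_H(\hNR_B,S_0)\ge N^{-1/4}]>0$. Hence \eqref{eq:nst} fails for every $\gamma>1/2$.
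\item[(ii)] For every $N=2n$ and every estimator $\widehat S$, there is $\rho\in\{0,N^{-1/2}\}$ under which $d_H(\widehat S,S_\rho)>N^{-1/4}/5$ with probability at least $1/3$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $v\in[0,1]$ the bid $b=v$ is optimal in every sampled auction. So, almost surely, $\widehat R(v)$ is the average of the terms $(v-\tau_j)_+$ from the first period and $(\tau_j-v)_+$ from the second, and its mean is $R(v)$. At $v_N=1/2+N^{-1/4}$, for $N\ge16$, this mean is $1/8+N^{-1/2}/2$. The terms are independent and bounded, and their variances tend to $5/192$. By Lindeberg's central limit theorem, $\Pr[\widehat R(v_N)\le1/8]$ has a positive limit. On that event $(v_N,1/8)\in\hNR_B$.

(ii) Let $\rho=N^{-1/2}$, and let $L$ be the likelihood ratio of the sample under $\rho$ against $0$. Then $\E_0L^2=(1+\rho^2/3)^N\le e^{1/3}$. So the total variation distance between the two laws is
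\[
\tfrac12\,\E_0|L-1|\le\tfrac12\sqrt{e^{1/3}-1}<\tfrac13 .
\]
Since $d_H(S_0,S_\rho)\ge N^{-1/4}/\sqrt6>2N^{-1/4}/5$, no estimate is within $N^{-1/4}/5$ of both sets. The two success probabilities therefore sum to at most $4/3$, and one of them is at most $2/3$.
\end{proof}

\paragraph{Remark}
For a fixed $\bar\epsilon>1/8$, condition \eqref{eq:slack} holds, and the lowest points of $S_0$ and $S_\rho$ differ in height by $\rho/12$. The argument for (ii) then gives a worst-case error above $N^{-1/2}/25$ for every estimator. So the exponent $1/2$ in Theorem~\ref{thm:main} cannot be improved.

\begin{thebibliography}{99}

\bibitem{BSV} M.-F. Balcan, T. Sandholm and E. Vitercik. Estimating approximate incentive compatibility. arXiv:1902.09413, 2019.

\bibitem{BPBC} A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. In \emph{Proc. ICML}, 2026. arXiv:2602.04397.

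\bibitem{CHT} V. Chernozhukov, H. Hong and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75(5):1243--1284, 2007.

\bibitem{Hartline} J. Hartline. The economics of no-regret learning algorithms. arXiv:2601.22079, 2026.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{JNT} P. Jalaly, D. Nekipelov and \'E. Tardos. Learning and trust in auction markets. arXiv:1703.10672, 2017.

\bibitem{KS} H. Kaido and A. Santos. Asymptotically efficient estimation of models defined by convex moment inequalities. \emph{Econometrica} 82(1):387--413, 2014.

\bibitem{NST} D. Nekipelov, V. Syrgkanis and \'E. Tardos. Econometrics for learning agents. In \emph{Proc. ACM EC}, pages 1--18, 2015. arXiv:1505.00720.

\bibitem{Robinson} S. M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control} 13(2):271--273, 1975.

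\bibitem{Rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10(4):1040--1053, 1982.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
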